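# On the Cost of a Fixed Nonlinearity in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum likelihood (ML)-type separation algorithms reach the Cramér–Rao bound (CRB) when their nonlinearities match the sources. This paper determines how much is lost when one nonlinearity is fixed in advance. We consider $M$ sources of finite variance and finite Fisher information, at most one of them Gaussian, and measure the asymptotic interference at the best separating equilibrium. First, we find the exact minimax interference for prescribed Fisher informations. It exceeds the CRB by the factor $1+1/J$ when all sources have normalized Fisher information $J$, and by the factor $M$ in the worst case. Second, we admit only equilibria that are locally stable for the natural gradient algorithm. This costs at most a further constant factor. For identically distributed sources, the minimax loss then tends to exactly 3 as $J\to1$. The upper bounds come from entire functions with no adjustable parameter, whereas the threshold nonlinearity has unbounded loss even when optimally tuned. The results are local and do not say which equilibrium is reached from a given start.**

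***Index Terms*—Blind signal separation, Cramér–Rao bound, minimax interference, natural gradient, universal nonlinearities.**

## I. Introduction

Blind signal separation (BSS) seeks $M\ge2$ independent sources from the mixture $\boldsymbol x_t=\boldsymbol A\boldsymbol s_t$, where $\boldsymbol A$ is an unknown invertible matrix. The sources are estimated by

$$\boldsymbol u_t=\boldsymbol W\boldsymbol x_t=\boldsymbol P\boldsymbol s_t,\qquad \boldsymbol P=\boldsymbol W\boldsymbol A. \tag{1}$$

We study the natural gradient algorithm [2] in its batch form

$$\boldsymbol W\leftarrow\boldsymbol W+\mu\Big(\boldsymbol I-\frac1T\sum_{t=1}^T\boldsymbol g(\boldsymbol u_t)\boldsymbol u_t^{\top}\Big)\boldsymbol W \tag{2}$$

in which one scalar function $g$ acts on every output. The fixed points of (2) are the solutions of the ML-type estimating equations [3], [4].

The best nonlinearity for a source is its score function, and methods that aim at the CRB therefore estimate the score from the data [3], [5]–[7]. For a fixed $g$, the stability conditions [8], [9] and the asymptotic error [3], [4] are known source by source. Statements about all sources at once have been negative. Mathis and Douglas [1] argued that no fixed power series stabilizes both sub- and super-Gaussian signals. They then showed that a threshold nonlinearity with one tuned parameter meets the stability condition for every smooth, symmetric, non-Gaussian density. Sources built to defeat a standard fixed contrast also appear in [10].

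The work in [1] treats the optimality of a nonlinearity and its universality separately. Taken together, they raise two questions.

- *Accuracy:* How close to the CRB can one fixed nonlinearity stay, uniformly over the sources?
- *Stability:* How much more is lost if the solution must attract the iteration (2)?

We answer the first question exactly for sources of finite Fisher information. We answer the second up to a constant in general, and exactly in two cases. We know of no earlier uniform bound on the loss of a fixed nonlinearity.

The loss is finite because (2) does not prescribe the output power, so $g$ can have different shapes at different amplitudes. Storing a dense family of shapes in one function is the classical device behind universal functions in analysis [11]. Here the device has a cost. A shape stored at a large amplitude must be almost uncorrelated with the source, and it must also keep the output power stable. The first restriction produces the factors $1+1/J$ and $M$. The second singles out Student's $t$ distributions and produces the factor 3.

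## II. Stability and Accuracy of an Equilibrium

### A. Gains and Stability

Samples are independent and identically distributed in time. A source $S$ is *regular* if it has zero mean, unit variance, and an absolutely continuous density $p$ whose score $\psi=-p'/p$ satisfies $J=E\{\psi^2(S)\}<\infty$. Symmetry is not required. We put

$$\eta=J-1,\qquad Q=E\{S^2\psi^2(S)\}\in[1,\infty].$$

We have $\eta\ge0$, with equality only for the Gaussian density $p_N$, for which $Q=3$. The sources are numbered so that $\eta_1\le\dots\le\eta_M$, and we always assume $\eta_2>0$. Norms and inner products are those of $L^2(p)$ for the source in question.

A *nonlinearity* is a piecewise continuously differentiable function of at most polynomial growth. Expectations of derivatives are understood after integration by parts if it has jumps.

Up to permutation, the separating equilibria of the expected update are the matrices $\boldsymbol P=\mathrm{diag}(c_1,\dots,c_M)$ in which each $c_i$ is a *gain* for its source, i.e., a solution of

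$$h(c):=E\{cS\,g(cS)\}=1. \tag{3}$$

For a gain $c$, let $f(s)=c\,g(cs)$ and

$$\kappa=E\{f'(S)\},\qquad m=E\{S^2f'(S)\},\qquad v=E\{f^2(S)\}. \tag{4}$$

Only gains for which these are finite are counted. We also write $d=\kappa-1$ and $r(s)=f(s)-s$. By (3), $r\perp s$ and $v=1+\|r\|^2$.

We call an equilibrium *stable* if the linearized mean dynamics are exponentially stable. By [8], this holds if and only if

$$m_i>-1,\qquad \kappa_i>0,\qquad \kappa_i\kappa_j>1\qquad\text{for all } i\ne j. \tag{5}$$

The condition studied in [1] is $\kappa_i>1$.

### B. Residual Interference

Let $z_{ij}=P_{ij}/P_{ii}$ at a fixed point of (2) near a separating equilibrium. To first order,

$$\kappa_iz_{ij}+z_{ji}=-\frac1T\sum_t f_i(s_{i,t})s_{j,t}.$$

The summands for $(i,j)$ and $(j,i)$ have variances $v_i$ and $v_j$ and covariance 1. This gives the standard asymptotic variance [3], [4] of $\sqrt T z_{ij}$,

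$$V_{ij}=\frac{\kappa_j^2v_i+v_j-2\kappa_j}{(\kappa_i\kappa_j-1)^2}
=\frac{\kappa_j^2\|r_i\|^2+\|r_j\|^2+d_j^2}{(\kappa_jd_i+d_j)^2}. \tag{6}$$

We set $V_{ij}=\infty$ if $\kappa_i\kappa_j=1$. Our criterion is $V=\sum_{i\ne j}V_{ij}$, the asymptotic counterpart of $MT$ times the interchannel interference used in [1]. The choice $f_i=\psi_i$ gives the CRB [12]

$$V_{\rm CR}=\sum_{i\ne j}\frac{J_j}{J_iJ_j-1}. \tag{7}$$

### C. Problem Statement and Results

For given sources, let $V_{\rm all}(g)$ be the infimum of $V$ over all separating equilibria, and let $V_{\rm st}(g)$ be the infimum over the stable ones. An empty infimum is $\infty$. We wish to choose $g$ before the sources are known so as to keep these quantities small. Define

$$R_1=(M-1)\sum_{i=1}^M\frac1{\eta_i},\qquad R_2=M-1+M\sum_{i=2}^M\frac1{\eta_i},\qquad R=\min(R_1,R_2). \tag{8}$$

*Theorem 1:* Fix any nonlinearity $g$, any $M\ge2$, and any $\varepsilon>0$.

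a) For any prescribed $\eta_1,\dots,\eta_M$, there are regular sources with these values and with all $Q_i\ge3$ for which $V_{\rm all}(g)\ge(1-\varepsilon)R$.

b) There are identically distributed regular sources, with $\eta>0$ as small as desired, for which $V_{\rm st}(g)\ge(3-\varepsilon)V_{\rm CR}$.

In both parts the densities are smooth, positive, and symmetric.

*Theorem 2:* For every $\varepsilon>0$, there are constants $C,\eta_*>0$ and an entire function $g$, real and Lipschitz on $\mathbb R$, with the following properties. For every $M\ge2$ and all regular sources, at most one of them Gaussian:

a) $V_{\rm all}(g)\le\min\{R_1,(1+\varepsilon)R_2\}$. The same bound holds for $V_{\rm st}(g)$ if all $Q_i\ge3$.

b) $V_{\rm st}(g)\le CR$.

c) $V_{\rm st}(g)\le(3+\varepsilon)V_{\rm CR}$ if the sources are identically distributed and $\eta\le\eta_*$.

Thus $R$ is the minimax value of $V_{\rm all}$ for prescribed Fisher informations. It is also the minimax value of $V_{\rm st}$ among sources with $Q\ge3$. If all $J_i$ equal $J$, then $R=(1+1/J)V_{\rm CR}$. In general, Appendix A shows that

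$$\sup_{\eta_1,\dots,\eta_M}\frac{R}{V_{\rm CR}}=M. \tag{9}$$

Table I collects the consequences. The term $1/\eta_i$ in $R_1$ is known as the variance of one-unit FastICA supplied with the true score [12]. Here it is approached with a function that is the same for all sources.

**TABLE I. Minimax Loss $\inf_g\sup V/V_{\rm CR}$ Over Regular Sources**

| Sources | All equilibria | Stable equilibria |
|---|---|---|
| Unrestricted | $M$ | between $M$ and $CM$ |
| All $Q_i\ge3$ | $M$ | $M$ |
| Identically distributed, given $J$ | $1+1/J$ | at most $2C$ |
| Identically distributed, limit $J\to1$ | $2$ | $3$ |

### D. Score Function Prerequisites

For a regular source, $p\le\frac12\int|p'|\le\frac12\sqrt J$. Moreover, $E\{w'\}=E\{w\psi\}$ for a locally absolutely continuous $w$ whenever $w'$, $w\psi$, and $w/(1+|s|)$ are integrable under $p$. Indeed, $wp$ then has limits at $\pm\infty$, and they must vanish.

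Put $\rho=\psi-s$ and $\chi=s^2\psi-3s$. Taking $w=s$ and $w=f$ gives

$$\rho\perp s,\qquad\|\rho\|^2=\eta,\qquad d=\langle r,\rho\rangle,\qquad |d|\le\sqrt\eta\,\|r\|. \tag{10}$$

If $\chi,F\in L^2(p)$ and $s^2F'$ is integrable, then $w=s^2F$ gives

$$\langle F,\chi\rangle=E\{S^2F'(S)-SF(S)\}. \tag{11}$$

For $\chi\in L^2(p)$ we therefore have $\chi\perp s$, $\langle\rho,\chi\rangle=Q-3$, and $\langle r,\chi\rangle=m-1$. Hence, for every real $\tau$,

$$d=\tau(1-m)+\langle r,\rho+\tau\chi\rangle. \tag{12}$$

Let $q$ be the unit-variance Student density with $\nu>2$ degrees of freedom, and let $\tau=1/(\nu-2)$. Then

$$\psi_q=\frac{(1+3\tau)s}{1+\tau s^2},\qquad \eta_q=\frac6{(\nu-2)(\nu+3)},\qquad \rho+\tau\chi=(1+\tau s^2)(\psi-\psi_q), \tag{13}$$

where the last identity holds for any source. For the Student source itself, (12) becomes $d=\tau(1-m)$. Stability of the output power, $m>-1$, then forces $d<2\tau$, whatever the nonlinearity.

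## III. Proof of the Lower Bounds

A linear $g$ gives $\kappa=1$ and $V=\infty$, so we assume that $g$ is not linear.

### A. Difficult Distributions

Let $q$ be either $p_N$ or a unit-variance Student density. In the latter case, take $\nu$ large enough relative to the growth of $g$ that all moments below exist. Fix a nonzero, even, smooth function $w$ supported in $(-1,1)$, and put

$$p_n=q+\beta_n n^{-5}\frac{d^4}{ds^4}\big[w(s)\cos ns\big]. \tag{14}$$

The added ripple carries Fisher information that $g$ cannot exploit at a bounded gain.

*Lemma 1:* For each $\Delta\ge0$, there is a bounded sequence $\beta_n$ such that, for large $n$, $p_n$ is a smooth, positive, symmetric, regular density with $J(p_n)=J(q)+\Delta$. The difference $\psi_n-\psi_q$ vanishes outside $[-1,1]$, and $\|\psi_n-\psi_q\|^2\to\Delta$. Every sequence of gains $c_n$ for $p_n$ has a subsequence of one of two types.

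- *Bounded:* $c_n$ tends to a gain for $q$, and $\kappa,m,v$ tend to their values at that gain. The limit of $\|r\|$ is positive.
- *Unbounded:* $|c_n|\to\infty$ and $\|r\|\to\infty$.

*Proof:* The ripple is even and leaves the moments of order at most three unchanged. Uniformly in $s$ and in bounded $\beta_n$,

$$p_n=q+O(1/n),\qquad p_n'=q'-\beta_nw\sin ns+O(1/n).$$

By the Riemann–Lebesgue lemma, both $J(p_n)-J(q)$ and $\|\psi_n-\psi_q\|^2$ equal $\frac12\beta_n^2\int w^2/q+o(1)$. The intermediate value theorem provides $\beta_n$. For $\Delta=0$ we take $\beta_n=0$.

Gains cannot tend to zero, since the left-hand side of (3) would do so as well. If $c_n\to c\ne0$, the functions $f$ converge almost everywhere under a common polynomial bound, and hence in $L^2[-1,1]$. On that interval, $p_n\to q$ uniformly and $p_n'\to q'$ weakly in $L^2$. Outside it, $p_n=q$. We may therefore pass to the limit in (3), in $v$, in $\kappa=-\int fp_n'$, and in $m=-\int f\,(s^2p_n)'$. The limiting $r$ is nonzero because $g$ is not linear.

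If $|c_n|\to\infty$, then

$$v\ge|c_n|\,\Big(\min_{[-1,1]}p_n\Big)\int_{-|c_n|}^{|c_n|}g^2(u)\,du\to\infty.\qquad\square$$

Below, we take an arbitrary sequence of equilibria and pass to a subsequence along which every row is of one of the two types. A lower bound on $\liminf V$ for all such subsequences also bounds the infimum over equilibria as $n\to\infty$. We denote the numerator of (6) by $N_{ij}^2$.

### B. Arbitrary Equilibria

*Proof of Theorem 1a:* Give source $i$ the density (14) with $q=p_N$ and $\Delta=\eta_i$. If $\eta_i=0$, then $Q_i=3$. Otherwise,

$$Q_i=3+\tfrac12\beta_n^2\int s^2w^2/q+o(1)>3$$

for large $n$. By (10) applied to $p_N$, a bounded row has $d_i\to0$.

*Case 1) Rows $i$ and $j$ are bounded.* The denominator of (6) tends to zero and the numerator does not. Thus $V_{ij}\to\infty$.

*Case 2) Row $i$ is unbounded.* Either $\kappa_j\to1$ or $\|r_j\|\to\infty$, so $N_{ij}\to\infty$. By (10),

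$$|\kappa_i\kappa_j-1|\le|\kappa_j|\big(1+\sqrt{\eta_i}\|r_i\|\big)+1\le N_{ij}\big(\sqrt{\eta_i}+\|r_i\|^{-1}\big)+1.$$

Hence $\liminf V_{ij}\ge1/\eta_i$.

*Case 3) Row $i$ is bounded and row $j$ is unbounded.* Again $N_{ij}\to\infty$. We have $d_j^2\le\eta_j\|r_j\|^2\le\eta_j(N_{ij}^2-d_j^2)$, while $\kappa_i\kappa_j-1=\kappa_id_j+d_i$ with $d_i\to0$. Hence $\liminf V_{ij}\ge1+1/\eta_j$.

With two or more bounded rows, $V\to\infty$. With none, $\liminf V\ge R_1$. If only row $k$ is bounded, then

$$\liminf V\ge M-1+M\sum_{j\ne k}1/\eta_j\ge R_2.\qquad\square$$

### C. Stable Equilibria

*Proof of Theorem 1b:* Give all sources the density (14), with $q$ as in (13) and $\Delta=2\eta_q$. Then $\eta=3\eta_q$, and $\limsup\|\rho+\tau\chi\|\le(1+\tau)\sqrt\Delta$.

Consider stable equilibria. For an unbounded row, (12) and $m_i>-1$ give

$$\limsup\kappa_i/\|r_i\|\le(1+\tau)\sqrt\Delta.$$

For a bounded row, we apply (10) and (12) to $q$. The limiting values satisfy $\kappa_i\le1+2\tau$ and $|d_i|\le\sqrt{\eta_q}\,\|r_i\|$.

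By (5) and (6),

$$V_{ij}^{-1/2}\le\min\Big(\frac{\kappa_i}{\|r_i\|},\ \frac{\kappa_i\kappa_j}{\|r_j\|}\Big).$$

If at least one of the two rows is unbounded, the upper limit is at most $(1+2\tau)^2\sqrt\Delta$. If both are bounded, the limiting values satisfy

$$V_{ij}^{-1/2}\le\sqrt{\eta_q}\,\frac{\kappa_j\|r_i\|+\|r_j\|}{\sqrt{\kappa_j^2\|r_i\|^2+\|r_j\|^2}}\le\sqrt{2\eta_q}=\sqrt\Delta.$$

Each term of (7) equals $J/(3\eta_q(J+1))$, so

$$\liminf_{n\to\infty}\frac{V_{\rm st}(g)}{V_{\rm CR}}\ge\frac{3(J+1)}{2J(1+2\tau)^4}.$$

As $\nu\to\infty$, we have $\tau\to0$ and $J\to1$, and the right-hand side tends to 3. $\square$

The same bound holds for every $\nu>2$, regardless of the growth of $g$, so the limit in Table I may be taken after the infimum over $g$. To see this, let $\sigma$ be a smooth, positive, even function that equals 1 on $[-1,1]$ and $e^{-|s|}$ for large $|s|$. Let $q_L$ be the density proportional to $q(s)\sigma(s/L)$, rescaled to unit variance. It has all moments, so Lemma 1 applies to it. Before rescaling, its score differs from $\psi_q$ by $O(1/L)$, and only on $|s|>L$. Since $(s/L)^2\sigma(s/L)$ is bounded, dominated convergence gives $\eta_{q_L}\to\eta_q$ and $e_L:=\|\rho+\tau\chi\|_{L^2(q_L)}\to0$.

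Now repeat the proof with $q_L$ and $\Delta=3\eta_q-\eta_{q_L}$. A bounded row has $\kappa_i\le1+2\tau+e_L\|r_i\|$ in the limit. Because $N_{ij}\ge\kappa_j\|r_i\|$, this adds at most $e_L$ to the bound on $V_{ij}^{-1/2}$. Letting $L\to\infty$ gives the claim.

### D. Threshold Nonlinearity

The same distributions show that tuning the threshold of [1] does not bound the loss.

*Proposition:* Fix $\eta>0$, and let all sources have the density (14) with $q=p_N$ and $\Delta=\eta$. Let each output use its own nonlinearity $a\,\mathrm{sign}(u)\mathbf 1\{|u|\ge\vartheta\}$. For large $n$, $V$ is at least a positive constant times $n^2$, uniformly over all amplitudes, thresholds, and gains. In contrast, $V_{\rm CR}$ does not depend on $n$.

*Proof:* With $\theta=\vartheta/|c|$, we have $\kappa=p_n(\theta)/\int_\theta^\infty sp_n\,ds$, as in [1]. This equals 1 for $\theta\ge1$ and is $1+O(1/n)$ uniformly for $\theta<1$. The function $f$ is constant on a subinterval of $[0,1]$ of length $1/2$, on which $p_n\ge1/5$. Hence $\|r\|$ is bounded away from zero, and (6) gives the claim. $\square$

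## IV. A Nonlinearity That Meets the Bounds

### A. Form of the Nonlinearity

We start from $g_0(u)=K\tanh(u/K)$ with $K\ge2$ and add a perturbation of size $\delta\le K^{-4}$. The constant $K$ will be chosen from $\varepsilon$, and $\delta$ from $K$.

Let $\mathcal D$ be the space of $C^1$ functions with compact support in $\mathbb R\setminus\{0\}$. Let $\mathcal D_\delta$ consist of those with $|F'(s)|\le\frac\delta2|s|^{-1/2}$. By separability, there is a sequence $F_k\in\mathcal D_\delta$ such that every member of $\mathcal D_\delta$ is the $C^1$ limit of a subsequence.

Choose $l_k\ge k$ so that $F_k$ is supported in $1/l_k\le|s|\le l_k$. Then choose $L_k$ so that the sets $L_k/l_k\le|u|\le L_kl_k$ are disjoint and $L_k/l_k\ge k$. Put

$$b_0(u)=\sum_{k\ge1}\sqrt{L_k}\,F_k(u/L_k). \tag{15}$$

Carleman's theorem [13] states that a continuous real function on $\mathbb R$ can be approximated, within any positive continuous tolerance, by an entire function that is real on $\mathbb R$. We apply it to $g_0'+b_0'$ with tolerance $\frac\delta2e^{-|u|}$. Let $g$ be the primitive of the approximant with $g(0)=0$. Then $b=g-g_0$ satisfies

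$$|b'(u)|\le\delta\min(1,|u|^{-1/2}),\qquad|b(u)|\le\delta\min(|u|,2|u|^{1/2}). \tag{16}$$

The function $g-b_0$ is bounded and has an exponentially decaying derivative. Hence, for every $F\in\mathcal D_\delta$, there is a subsequence along which

$$G_k(s):=L_k^{-1/2}g(L_ks)\to F(s),\qquad G_k'(s)\to F'(s) \tag{17}$$

locally uniformly in $s\ne0$. Moreover, $|G_k(s)|$ and $|sG_k'(s)|$ are bounded by a common multiple of $|s|^{1/2}$.

### B. Large Gains

The function $\chi$ is never a multiple of $s$. Otherwise $p$ would be a multiple of a power of $|s|$ on each half-line, which is impossible for a density. Define

$$\lambda=\begin{cases}(3-Q)/\|\chi\|^2,&\chi\in L^2(p)\text{ and }Q<3\\0,&\text{otherwise}\end{cases}$$

and put $\rho_0=\rho+\lambda\chi$ and $\Gamma=\|\rho_0\|^2$. By (13), $\Gamma$ measures the distance of the source from the Student family. If $\lambda=0$, then $\Gamma=\eta$. If $\lambda>0$, then $\rho_0\perp\chi$ and

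$$\eta-\Gamma=\lambda(3-Q)=(3-Q)^2/\|\chi\|^2. \tag{18}$$

*Lemma 2:* Let $S$ be regular and non-Gaussian.

i) There is a sequence of gains with $\kappa\to\infty$ and $v/d^2\to1/\eta$.

ii) If $\Gamma>0$, there is a sequence of gains with $m>-1$, $\kappa\to\infty$, and $v/d^2\to1/\Gamma$.

*Proof:* The space $\mathcal D^0=\{F\in\mathcal D:F\perp s\}$ is dense in the orthogonal complement $s^\perp$. On it, integration by parts gives $E\{F'\}=\langle F,\rho\rangle$ and

$$\ell(F):=E\{S^2F'\}=E\{F\chi\}.$$

Take $F\in\mathcal D^0$ with $\ell(F)\ne0$ and $\langle F,\rho\rangle>0$, multiplied by a small positive number so that $F\in\mathcal D_\delta$. Along the subsequence in (17), for every $t>0$,

$$L_k^{-3/2}\big(h(L_kt)-1\big)\to E\{tSF(tS)\}.$$

The limit vanishes at $t=1$, where its derivative is $\ell(F)\ne0$. It therefore changes sign, and there are gains $L_kt_k$ with $t_k\to1$.

At these gains, $L_k^{-3/2}f(s)=t_kG_k(t_ks)$. Since $p$ is bounded, $E\{|S|^{-1/2}\}<\infty$, and dominated convergence yields

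$$L_k^{-3/2}\,(\kappa,\ m,\ \sqrt v)\to\big(\langle F,\rho\rangle,\ \ell(F),\ \|F\|\big).$$

Thus $\kappa\to\infty$ and $v/d^2\to\|F\|^2/\langle F,\rho\rangle^2$. Also, $m\to\infty$ if $\ell(F)>0$. It remains to vary $F$ and take a diagonal sequence.

The functional $\ell$ is not zero on $\mathcal D^0$, because $\chi$ is not a multiple of $s$. Hence $\{\ell\ne0\}$ is dense in $s^\perp$, and letting $F\to\rho$ proves i).

If $\chi\notin L^2(p)$, then $\ell$ is unbounded on $\mathcal D^0$. Then $\{\ell>0\}$ is dense as well, and $F\to\rho$ proves ii). If $\chi\in L^2(p)$, then $\langle\rho_0,\chi\rangle\ge0$, so $\rho_0$ lies in the closure of $\{\ell>0\}$. Since $\langle\rho_0,\rho\rangle=\Gamma$, letting $F\to\rho_0$ proves ii). $\square$

### C. Moderate Gains

Sources with small $\Gamma$ are handled by the sigmoid $g_0$. We call a source *$t$-like* if $\Gamma<2\eta/3$.

Let $H_n$ be the monic Hermite polynomials, so that $\omega_n=H_n\sqrt{p_N/n!}$ form an orthonormal basis of $L^2(\mathbb R)$. Put $\varphi=\sqrt p$ and $\xi=-\int\rho\varphi\,\omega_3$. Appendix B shows that every regular source satisfies

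$$\int(\varphi-\omega_0)^2\le\frac\eta2,\qquad 3-Q\le\frac\eta2+\sqrt6\max(\xi,0),\qquad 3-Q\le4\sqrt{\eta/J}. \tag{19}$$

For a $t$-like source, (18) and (19) give

$$\lambda\ge\sqrt{\eta J}/12,\qquad\|\chi\|\le7/\sqrt J. \tag{20}$$

*Lemma 3:* For each $K\ge2$, there is a $\gamma\in(0,1]$ such that the following holds for all sufficiently small $\delta$. Every regular source that is $t$-like or has $\eta\le1$ has a gain $c>0$ with

$$1-K^{-2}\le c^2\le64J,\qquad v\le(1+K^{-2})c^2,\qquad\kappa\ge(1-2K^{-2})c^2,\qquad-1<m\le1-\gamma. \tag{21}$$

We call it the *moderate gain*. Note that $v\le80J$.

*Proof:* Put $X=\sqrt J\,S$. We first show that $E\{|X|^{3/2}\}\le14^{3/2}$, which is clear if $\eta\le1$. For a $t$-like source, (11) with $F=\mathrm{sign}(s)|s|^{1/2}$ gives

$$\tfrac12E\{|S|^{3/2}\}\le\|\chi\|\,(E\{|S|\})^{1/2}\le\|\chi\|\,(E\{|S|^{3/2}\})^{1/3},$$

and (20) yields the bound. The density of $X$ is at most $1/2$, so $\Pr(|X|\ge1/2)\ge1/2$.

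Let $U=tX$ with $0<t\le8$. By (16), each of

$$E\{|Ub(U)|\},\quad E\{U^2|b'(U)|\},\quad E\{|b'(U)|\},\quad (E\{b^2(U)\})^{1/2}$$

is $O(\delta)$, with an absolute constant. At $t=8$, we have $E\{Ug_0(U)\}\ge2\tanh4>1.9$. Hence some $t\le8$ gives a gain $c=t\sqrt J$, at which $E\{Ug_0(U)\}=1+O(\delta)$. Since $ug_0(u)\le\sqrt K|u|^{3/2}$, this $t$ is at least some $t_0>0$ that depends only on $K$.

The function $Z(u)=ug_0(u)-u^2g_0'(u)$ vanishes at zero and is strictly increasing in $|u|$, because $g_0$ is odd and strictly concave for $u>0$. Therefore

$$1-m=E\{Z(U)\}+O(\delta)\ge\tfrac12Z(t_0/2)-O(\delta).$$

We take $\gamma=\min\{1,Z(t_0/2)/4\}$. From $g_0'\ge0$ we also get $m\ge-O(\delta)$.

The relations $g_0^2\le ug_0$ and $g_0'=1-g_0^2/K^2$ give $v/c^2\le1+O(\delta)$ and $\kappa/c^2\ge1-K^{-2}-O(\delta)$. Finally, $1=h(c)\le(1+\delta)c^2$. Taking $\delta$ small proves (21). $\square$

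### D. Interference Analysis

*Proof of Theorem 2a:* If $\eta_1>0$, use Lemma 2i) in every row. By (6), $V_{ij}\to1/\eta_i$, so $V_{\rm all}\le R_1$. This suffices if $\eta_1>1$, because then $R_1<R_2$.

If $\eta_1\le1$, we may instead give row 1 its moderate gain and use Lemma 2i) in the other rows. For $i\ge2$, we still have $V_{ij}\to1/\eta_i$. For the first row, (21) gives

$$V_{1j}\to\frac{v_1+1/\eta_j}{\kappa_1^2}\le\big(1+O(K^{-2})\big)\Big(1+\frac1{\eta_j}\Big).$$

Summing gives $V_{\rm all}\le(1+\varepsilon)R_2$ for large $K$.

If all $Q_i\ge3$, then $\Gamma_i=\eta_i$ and we use Lemma 2ii). The equilibria in both constructions then eventually satisfy (5). $\square$

*Proof of Theorem 2b:* We first show that every non-Gaussian regular source has a gain with

$$m>-1,\qquad d>0,\qquad v/d^2\le C_1/\eta \tag{22}$$

where $C_1\ge1$ depends only on $K$. If $\Gamma\ge(\gamma/216)^2\eta$, this follows from Lemma 2ii). Otherwise the source is $t$-like. At its moderate gain, (12) with $\tau=\lambda$, (20), and (21) give

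$$d\ge\gamma\lambda-\|r\|\sqrt\Gamma\ge\frac{\gamma\sqrt{\eta J}}{12}-9\sqrt J\,\frac{\gamma\sqrt\eta}{216}=\frac{\gamma\sqrt{\eta J}}{24}.$$

Since $v\le80J$, (22) follows.

Two rows that satisfy (22) satisfy (5), and by (6),

$$V_{ij}\le\frac{v_i}{d_i^2}+\frac{v_j}{d_j^2}\le C_1\Big(\frac1{\eta_i}+\frac1{\eta_j}\Big). \tag{23}$$

Put $\zeta=1/(52^2C_1)$.

*Case 1) $\eta_1\ge\zeta\min(1,\eta_2)$.* Use (22) in every row. Then $V\le2C_1R_1$. Since $1/\eta_1\le\zeta^{-1}(1+1/\eta_2)$, we have $R_1\le(1+\zeta^{-1})R$.

*Case 2) $\eta_1<\zeta\min(1,\eta_2)$.* Use the moderate gain in row 1 and (22) elsewhere. Then $v_1\le160$, and $d_j\ge\sqrt{\eta_j/C_1}$ for $j\ge2$ because $v_j\ge1$. By (10),

$$|d_1|\le13\sqrt{\eta_1}\le\tfrac14\min(1,d_j).$$

Hence $\kappa_1\kappa_j-1=\kappa_1d_j+d_1\ge d_j/2$, and the equilibrium is stable. Using $\kappa_j^2+1\le2d_j^2+3v_j$ in (6) gives

$$V_{1j}+V_{j1}\le\frac{4\,[160(2d_j^2+3v_j)+3v_j]}{d_j^2}\le2000\Big(1+\frac{C_1}{\eta_j}\Big).$$

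Together with (23), this bounds $V$ by a multiple of $R_2$, with a constant independent of $M$. Finally, $\eta_1\le1$ implies $R_2\le2R_1$, so $R_2\le2R$. $\square$

*Proof of Theorem 2c:* We use the same gain in all rows. Then (6) becomes

$$V_{ij}=\frac12\left[\frac{\|r\|^2}{d^2}+\frac{v+1}{(\kappa+1)^2}\right]. \tag{24}$$

Each term of (7) is at least $1/(2\eta)$. If the source is not $t$-like, Lemma 2ii) gives stable equilibria with $V_{ij}\to1/\Gamma\le3/(2\eta)$, as required.

Now consider any sequence of $t$-like sources with $\eta\to0$, each at its moderate gain. Along a subsequence, $c\to c_*\in[1/2,8]$. By (19), $\varphi\to\omega_0$ in $L^2(\mathbb R)$. The functions $s\varphi$ and $s\omega_0$ all have norm one, so $s\varphi\to s\omega_0$ weakly and hence strongly.

Since $\chi=H_3+s^2\rho$,

$$\|\chi\|\ge\int\chi\varphi\,\omega_3=\int H_3\varphi\,\omega_3+O(\sqrt\eta)\to\sqrt6.$$

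By (18), $3-Q>\|\chi\|\sqrt{\eta/3}$. The second inequality of (19) then gives

$$\liminf\,\xi/\sqrt\eta\ge1/\sqrt3. \tag{25}$$

In words, at least a third of $\eta$ lies asymptotically in the cubic direction.

The functions $r$ are bounded by a common multiple of $|s|$ and converge pointwise to $r_*(s)=c_*g(c_*s)-s$. Hence $r\varphi\to r_*\omega_0$ in $L^2(\mathbb R)$, and $r_*\perp s$ under $p_N$. Taylor's formula and (16) give

$$r_*(s)=(c_*^2-1)s-\frac{c_*^4s^3}{3K^2}+O\big(K^{-4}|s|^5+\delta|s|\big)$$

with an absolute constant. Projecting onto $s^\perp$ and using $\delta\le K^{-4}$, we obtain $r_*=-c_*^4H_3/(3K^2)+O(K^{-4})$ in $L^2(p_N)$. For large $K$, it follows that

$$\limsup\Big\|\frac{r\varphi}{\|r\|}+\omega_3\Big\|_{L^2(\mathbb R)}=O(K^{-2}).$$

Since $d=\int(\rho\varphi)(r\varphi)$, (25) and the Cauchy–Schwarz inequality yield

$$\liminf\frac d{\|r\|\sqrt\eta}\ge\frac1{\sqrt3}-O(K^{-2}).$$

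Thus $d>0$ eventually, and the equilibrium is stable by (21). The second term in (24) is bounded, so $\limsup2\eta V_{ij}\le3+O(K^{-2})$. We fix $K$ so that this is less than $3+\varepsilon$ and part a) holds. Since the sequence was arbitrary, the required $\eta_*$ exists. $\square$

## V. Examples

The generalized Gaussian sources used in [1], with density proportional to $\exp(-|s/\beta|^\alpha)$, are regular for $\alpha>1/2$. For these sources, $Y=|S/\beta|^\alpha$ is gamma distributed with shape $1/\alpha$, and $S\psi(S)=\alpha Y$. Weighting by $S^2$ changes the shape to $3/\alpha$. It follows that $Q=\alpha+1$ and $\|\chi\|^2=3\alpha$, so

$$\Gamma=\eta-\frac{\max(2-\alpha,0)^2}{3\alpha}.$$

For identically distributed sources with $\alpha>2$, stable equilibria of our $g$ therefore approach $(1+1/J)V_{\rm CR}$. For Laplacian sources, $J=2$ and $\Gamma=2/3$, so the same $g$ has $V_{\rm st}\le\frac94V_{\rm CR}$.

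For symmetric sources, replacing $g$ by its odd part leaves $h$, $\kappa$, and $m$ unchanged and does not increase $v$. One odd, everywhere convergent power series thus has a stable separating equilibrium for every mixture of these sub- and super-Gaussian signals. The nonexistence argument of [1] treats the output variance as given. It does not cover the equilibria of Lemma 2, whose output variances depend on the source and are unbounded.

## VI. Conclusions

For regular sources, the minimax interference of a fixed nonlinearity at its best separating equilibrium is the quantity $R$ in (8). Requiring local stability under the natural gradient algorithm changes it by at most a constant factor. For identically distributed, nearly Gaussian sources, stability raises the loss against the CRB from 2 to 3.

The lower bounds hold even if the equilibrium is chosen with full knowledge of the sources. The upper bounds are existence results: the gains can be extremely large, and we do not control basins of attraction or finite-sample behavior. The constant $C$ has not been optimized, and the exact stable minimax value for unrestricted sources remains open.

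## Appendix A: Proof of (9)

By continuity, we may assume $\eta_1>0$. Put $y_j=1/\eta_j$, $t_j=y_1-y_j\ge0$, and $t=\sum_{j\ge2}t_j$. Then

$$R=M\sum_{j\ge2}y_j+\min(t,M-1).$$

The pair $\{1,j\}$ contributes to (7) the amount

$$\frac{J_1+J_j}{J_1J_j-1}=y_j+\frac{y_jt_j+y_j+t_j}{2y_j+t_j+1}\ge y_j+\frac{t_j}{1+t_j},$$

where the inequality reduces to $y_j(1+t_j^2)\ge0$. Hence $V_{\rm CR}\ge\sum_{j\ge2}y_j+t/(1+t)$. Since $Mt/(1+t)\ge\min(t,M-1)$, we get $R\le MV_{\rm CR}$.

Conversely, let $\eta_1=\eta_2=\eta\to0$ with all other $\eta_j=1$. Then $\eta R\to M$ and $\eta V_{\rm CR}\to1$. $\square$

## Appendix B: Proof of (19)

The operators $D=d/ds+s/2$ and $D^*=-d/ds+s/2$ satisfy $D\omega_n=\sqrt n\,\omega_{n-1}$ and $D^*\omega_n=\sqrt{n+1}\,\omega_{n+1}$. Write $\varphi=\sum a_n\omega_n$, where $0<a_0\le1$.

Finite Fisher information gives $\varphi'=-\psi\varphi/2\in L^2(\mathbb R)$, so $\rho\varphi=-2D\varphi$. Consequently,

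$$\eta=4\sum_n na_n^2,\qquad\xi=4a_4.$$

In particular, $1-a_0^2\le\eta/4$ and $|\xi|\le\sqrt\eta$. The first inequality of (19) follows from $\int(\varphi-\omega_0)^2=2(1-a_0)\le2(1-a_0^2)$.

For the other two, we may assume $Q<\infty$. The function $(1-s\psi)\varphi=(D^2-D^{*2})\varphi$ has squared norm $Q-1$, and its coefficient along $\omega_2$ is $\sqrt{12}\,a_4-\sqrt2\,a_0$. Therefore

$$Q-1\ge2a_0^2-\sqrt6\,a_0\xi\ge2-\frac\eta2-\sqrt6\max(\xi,0),$$

which is the second inequality.

If $\eta\le1/3$, this gives $3-Q\le3\sqrt\eta\le4\sqrt{\eta/J}$. If $\eta\ge1/3$, then $3-Q\le2\le4\sqrt{\eta/J}$. $\square$

## References

[1] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1007–1016, 2002.

[2] S.-I. Amari, A. Cichocki, and H. H. Yang, "A new learning algorithm for blind signal separation," *Adv. Neural Inform. Process. Syst.*, vol. 8, pp. 757–763, 1996.

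[3] D.-T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[4] J.-F. Cardoso, "Blind signal separation: Statistical principles," *Proc. IEEE*, vol. 86, pp. 2009–2025, 1998.

[5] S.-I. Amari and J.-F. Cardoso, "Blind source separation—Semiparametric statistical approach," *IEEE Trans. Signal Processing*, vol. 45, pp. 2692–2700, 1997.

[6] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, pp. 2825–2855, 2006.

[7] D. Watts and J. H. Manton, "FastICA with learned scores from the empirical characteristic function," arXiv:2604.22125, 2026.

[8] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[9] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

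[10] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[11] K.-G. Grosse-Erdmann, "Universal families and hypercyclic operators," *Bull. Amer. Math. Soc.*, vol. 36, pp. 345–381, 1999.

[12] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Processing*, vol. 54, pp. 1189–1203, 2006.

[13] T. Carleman, "Sur un théorème de Weierstrass," *Ark. Mat. Astr. Fys.*, vol. 20B, no. 4, pp. 1–5, 1927.
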